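# A Short Proof of the Convex Characterization of Market Equilibria for CES Utilities with Exponents in [−1, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codenotti and Varadarajan characterized the positive-price equilibria of an exchange economy by a convex feasibility problem when all traders have CES utilities with exponents in $[-1,0)$. They gave two further programs for exponents in $(0,1)$. We obtain a single program for any mixture of exponents in $[-1,1]$. Its convexity is checked one monomial at a time, and its correctness follows by multiplying one constraint by a geometric mean and summing. We also recover the three original programs in their own variables. For exponents in $[-1,1)$, we deduce that a connected economy has at most one positive equilibrium price vector up to scaling. In the same range, if every good is owned and desired, a one-sided approximate equilibrium can be found in polynomial time.

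## 1 Introduction

In an *exchange economy*, traders sell the goods they own and use the proceeds to buy the bundles they like best. Prices are in *equilibrium* when all these purchases can be met from the available supply. Existence follows under mild hypotheses from a fixed point argument [1], which neither provides an efficient algorithm nor describes the set of equilibria. A convex program whose solutions are the equilibria helps with both tasks.

**CES utility functions.** A CES (constant elasticity of substitution) function has the form $(\sum_j \alpha_j x_j^{\rho})^{1/\rho}$. Goods are substitutes for $\rho>0$ and complements for $\rho<0$. In the second case weak gross substitutability, the classical source of convexity, fails.

The main result of Codenotti and Varadarajan [5, Theorems 1 and 2] is that an explicit convex program nevertheless captures the equilibria with positive prices if every trader has $-1\le\rho<0$. They use a second program for $0<\rho<1$. A third handles the additively separable concave (ASC) functions $\sum_j\alpha_jx_j^{\rho_j}$ with $0<\rho_j<1$.

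**Our Results.** Our proof rests on one factorization. Suppose a trader buys $x$ units of a good at price $\pi$. Put $s=\sqrt\pi$, $y=sx$ and $\theta=(1-\rho)/2$. The money she spends is

$$\pi x=\bigl(s^{1-\theta}y^{\theta}\bigr)\bigl(s^{\theta}y^{1-\theta}\bigr).$$

We use the first factor to express her optimality condition and the second to express her budget. Both are concave precisely when $0\le\theta\le1$, that is, when $-1\le\rho\le1$.

This gives one program for all three families of [5], and for linear and Cobb–Douglas utilities (Theorems 1 and 2). The proof does not solve for the demand, uses no concavity theorem for CES functions, and does not distinguish the signs of the exponents. Substitutes and complements may therefore occur in the same market.

Checking convexity monomial by monomial also gives a short proof of all six theorems of [5], for the very inequalities stated there (Theorem 3). Theorems 4 and 5 supply precise forms of the consequences for uniqueness and computation announced in that paper.

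**The Model.** There are $m$ traders and $n$ goods. Trader $i$ has a nonzero endowment $w_i\in\mathbf R^n_+$, and $q=\sum_iw_i$ is the supply. Her utility is

$$u_i(x)=\sum_{j:\ \alpha_{ij}>0}\alpha_{ij}\,\frac{x_j^{\rho_{ij}}}{\rho_{ij}},\qquad -1\le\rho_{ij}\le1,$$

where $\alpha_{i1},\dots,\alpha_{in}$ are nonnegative and not all zero. A term with $\rho_{ij}=0$ is read as $\alpha_{ij}\log x_j$. The value $-\infty$ is allowed, and $0^0=1$ throughout. Trader $i$ *owns* good $j$ if $w_{ij}>0$, and *desires* it if $\alpha_{ij}>0$.

A CES function with exponent $\rho_i$ is an increasing transformation of $u_i$ with $\rho_{ij}=\rho_i$, so it describes the same preferences. An ASC function takes the above form once each coefficient is multiplied by its exponent.

A *demand* of trader $i$ at prices $\pi$ is a maximizer of $u_i$ over $\{x\ge0:\pi\cdot x\le\pi\cdot w_i\}$. An *equilibrium* consists of prices $\pi$ and demands $x_i$ with $\sum_ix_i\le q$. As in [5, Section 2.1], we characterize the equilibria in which all prices are positive.

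**Related Results.** The proof in [5] solves for the demand, eliminates the allocations, and changes variables. It then takes a root of the budget inequality, so as to compare a norm with a geometric mean involving a concave CES function of the prices.

The shortest earlier treatment we know is that of Codenotti, McCune, Penumatcha and Varadarajan [4], also presented in [6]. It substitutes the closed-form demand, which involves a quotient of two sums, into the supply constraints. It then proves convexity in the square roots of the prices. These works handle the two signs of the exponent separately, and we know of no earlier program that admits both in one market.

Several of our ingredients come from them: the change of variables, the rescaling of the allocations, and the use of Walras' law to force inequalities to be tight. Indeed, our constraints (A) and (C) below are inequalities (16) and (15) of [5], with the parameter $\rho$ of that paper set to $-1$. The new ingredient is the budget constraint (B).

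Convex programs for linear utilities, which extend to $\rho>0$, are due to Nenakov and Primak [11] and Jain [10]. They too express the budget through marginal utilities. Devanur, Garg and Végh [7] give another program for the linear case, and also obtain complementary slackness by summing inequalities.

For $\rho<-1$ the equilibria can be disconnected [8], and approximating one is PPAD-complete [3]. On uniqueness, see the survey [12] and the recent condition of Cao and Wang [2] for traders with a common exponent.

**Organization of this paper.** Section 2.1 proves the convex characterization, and Section 2.2 recovers the programs of [5]. Section 3 states the consequences, whose proofs are in the Appendix. Section 4 concludes.

## 2 Exchange Economies with CES and ASC Utility Functions

We need two textbook facts. The first is the Kuhn–Tucker condition for a single trader.

**Lemma 1.** *At positive prices $\pi$, a bundle $x_i\ge0$ is a demand of trader $i$ if and only if $\pi\cdot x_i=\pi\cdot w_i$ and there is $\beta_i>0$ such that, for every $j$,*

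$$\beta_i\alpha_{ij}\le\pi_j\,x_{ij}^{1-\rho_{ij}},\quad\text{with equality if }x_{ij}>0.\tag{1}$$

*Proof.* Condition (1) says that marginal utility per unit of money is at most $1/\beta_i$ for every good, with equality for the goods bought. If it holds, then $x_i$ maximizes the concave function $u_i(x)-\pi\cdot x/\beta_i$ coordinate by coordinate. So no bundle of at most the same cost is better.

Conversely, since income is positive, a demand has finite utility and exhausts the budget. Every good bought has the largest marginal utility per unit of money, as otherwise moving a little money would help. This largest value is finite and positive, and we call it $1/\beta_i$. ∎

**Lemma 2.** *For $u,v>0$, the monomial $u^\gamma v^{1-\gamma}$ is concave if $0\le\gamma\le1$, and convex if $\gamma\le0$ or $\gamma\ge1$.*

*Proof.* Its Hessian is $\gamma(\gamma-1)u^\gamma v^{1-\gamma}hh^{T}$, where $h=(1/u,-1/v)^T$. ∎

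In the concave case the conclusion extends to $u,v\ge0$ by continuity.

### 2.1 Arbitrary exponents in [−1, 1]

Let $a_{ij}=\sqrt{\alpha_{ij}}$ and $\theta_{ij}=(1-\rho_{ij})/2\in[0,1]$. The program CP asks for $s_j>0$, $z_i>0$ and $y_{ij}\ge0$ such that

$$a_{ij}z_i\le s_j^{1-\theta_{ij}}y_{ij}^{\theta_{ij}}\qquad\text{for all }i,j,\tag{A}$$

$$\sum_j w_{ij}\frac{s_j^2}{z_i}\le\sum_j a_{ij}\,s_j^{\theta_{ij}}y_{ij}^{1-\theta_{ij}}\qquad\text{for all }i,\tag{B}$$

$$\sum_i y_{ij}\le q_js_j\qquad\text{for all }j.\tag{C}$$

By Lemma 2, every term on the left is convex and every term on the right is concave. Hence CP is a convex feasibility problem.

Its variables correspond to prices, multipliers and allocations through

$$\pi_j=s_j^2,\qquad\beta_i=z_i^2,\qquad x_{ij}=y_{ij}/s_j.\tag{2}$$

Under (2), constraint (A) is the square root of the inequality in (1), and (C) says that $\sum_ix_i\le q$.

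**Theorem 1.** *For every solution of CP, the prices and allocations given by (2) form an equilibrium. Moreover, (B) and (C) hold with equality.*

*Proof.* Multiply (A) by $s_j^{\theta_{ij}}y_{ij}^{1-\theta_{ij}}$ to get

$$z_i\,a_{ij}\,s_j^{\theta_{ij}}y_{ij}^{1-\theta_{ij}}\le s_jy_{ij}=\pi_jx_{ij}.\tag{3}$$

Summing over $j$ and using (B) gives $\pi\cdot w_i\le\pi\cdot x_i$ for every $i$. But (C) gives $\sum_i\pi\cdot x_i\le\sum_i\pi\cdot w_i$. So (B), (C) and (3) are all tight, and $\pi\cdot x_i=\pi\cdot w_i$. When $x_{ij}>0$, equality in (3) gives equality in (A). Thus (1) holds, and each $x_i$ is a demand. ∎

**Theorem 2.** *Every equilibrium with positive prices arises through (2) from a solution of CP.*

*Proof.* Take $\beta_i$ from Lemma 1 and define $s,z,y$ by (2). Then (A) and (C) hold, and hence so does (3). Inequality (3) is tight: if $x_{ij}>0$ this follows from (1), and otherwise its right side is zero and its left side is nonnegative. Summing over $j$ and using $\pi\cdot x_i=\pi\cdot w_i$ gives (B). ∎

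This completes the proof of the convex characterization.

### 2.2 Exponents of one sign: the original programs

The programs of [5] can be written with only $m+n$ variables, and use a power of the prices that depends on the economy. These also follow directly from the two lemmas.

Suppose all $\rho_{ij}<1$. Fix $d>0$, and write $\pi_j=\sigma_j^d$ and $\beta_i=\zeta_i^d$ with $\sigma_j,\zeta_i>0$. Condition (1) becomes

$$x_{ij}=c_{ij}(\zeta_i/\sigma_j)^{t_{ij}},\qquad\text{where}\quad t_{ij}=\frac d{1-\rho_{ij}},\quad c_{ij}=\alpha_{ij}^{1/(1-\rho_{ij})}.\tag{4}$$

With $x$ defined by (4), rescale the excess demands and the unspent incomes to have degree one:

$$G_j=\sigma_j\Bigl(\sum_ix_{ij}-q_j\Bigr)=\sum_ic_{ij}\,\zeta_i^{t_{ij}}\sigma_j^{1-t_{ij}}-q_j\sigma_j,$$

$$H_i=\zeta_i^{1-d}\,\pi\cdot(w_i-x_i)=\sum_jw_{ij}\,\sigma_j^d\zeta_i^{1-d}-\sum_jc_{ij}\,\sigma_j^{d-t_{ij}}\zeta_i^{1-(d-t_{ij})}.$$

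**Theorem 3.** *In each of the following cases the system is convex, and its positive solutions $(\sigma,\zeta)$ give exactly the equilibria with positive prices.*

1. *All $\rho_{ij}\in[-1,0]$, $d=1-\min\rho_{ij}$, and the system is $G_j\le0$, $H_i\le0$ for all $i,j$.*
2. *All $\rho_{ij}\in[0,1)$, $d=1-\max\rho_{ij}$, and the system is $G_j\ge0$, $H_i\ge0$ for all $i,j$.*

*Proof.* We have $\sum_j\sigma_j^{d-1}G_j+\sum_i\zeta_i^{d-1}H_i=0$ identically. So either system holds if and only if $G=H=0$. By the same identity, this is equivalent to $G\le0$ and $H=0$, which is the equilibrium condition by Lemma 1.

In the first case $1\le t_{ij}\le d\le2$, so Lemma 2 makes every term of $G_j$ and $H_i$, taken with its sign, convex. In the second case $0<d\le t_{ij}\le1$, and it makes every term concave. ∎

To compare with [5], note that our $\zeta_i$ is called $z_i$ there, and that $d-t_{ij}=-\rho_{ij}t_{ij}$. In the first case, for CES utilities, $G_j\le0$ is inequality (13) of that paper and $\zeta_i^{d-1}H_i\le0$ is inequality (9). This proves its Theorems 1 and 2.

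The alternative form stated in those theorems follows too. Inequalities (15) and (16) bound each summand of (13) by a new variable, and are convex by Lemma 2. Inequality (10) is the $d$-th root of (9). It bounds a weighted $\ell_d$ seminorm by a geometric mean of $\zeta_i$ and the second sum in $H_i$, which is concave.

In the second case, $G_j\ge0$ is the first constraint of the programs CP1 and CP2 of [5]. Their second constraint becomes $\zeta_i^{d-1}H_i\ge0$ on clearing roots and denominators. This proves Theorems 3–6 of that paper.

## 3 Uniqueness and Computation of Equilibria

By Theorems 1 and 2, the positive equilibrium prices are a continuous image of a convex set, so they are never disconnected. We can say more if no exponent equals $1$.

Call the economy *connected* if the undirected graph joining each trader to the goods she owns or desires is connected.

**Theorem 4.** *A connected economy with all $\rho_{ij}\in[-1,1)$ has at most one positive equilibrium price vector, up to scaling.*

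Equilibrium prices may be irrational, and their ratios may be doubly exponential in the number of goods [3]. For computation we therefore use the one-sided notion of approximation of [3, Definition 3].

**Theorem 5.** *Suppose the data are rational, all $\rho_{ij}\in[-1,1)$, and every good is owned by some trader and desired by some trader. Given a rational $\varepsilon\in(0,1)$, one can compute positive prices at which the total demand is at most $(1+\varepsilon)q$. The running time is polynomial in the binary length of the data and of $\varepsilon$.*

Dividing these demands by $1+\varepsilon$ gives a feasible allocation. In it, every CES or ASC utility, in its usual form, is within a factor $1+\varepsilon$ of its optimum.

## 4 Conclusions

In square-root prices, an expenditure splits into two complementary geometric means. This accounts for convexity with substitutes and with complements at once. It also explains the threshold $\rho=-1$, where a weight of the means leaves $[0,1]$. Gjerstad's examples [8] show that connectedness of the equilibria does fail beyond this point.

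## References

1. K. J. Arrow and G. Debreu, Existence of an Equilibrium for a Competitive Economy, Econometrica 22(3), 265–290 (1954).
2. Z. Cao and S. Wang, Hilbert Elasticity, arXiv:2612.40982 (2026).
3. X. Chen, D. Paparas, and M. Yannakakis, The Complexity of Non-Monotone Markets, STOC 2013; arXiv:1211.4918.
4. B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan, Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation, FSTTCS 2005, 505–516.
5. B. Codenotti and K. Varadarajan, Market Equilibrium in Exchange Economies with Some Families of Concave Utility Functions, manuscript (2005).
6. B. Codenotti and K. Varadarajan, Computation of Market Equilibria by Convex Programming, Chapter 6 of Algorithmic Game Theory, Cambridge University Press (2007).
7. N. R. Devanur, J. Garg, and L. A. Végh, A Rational Convex Program for Linear Arrow-Debreu Markets, arXiv:1307.8037 (2013).
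8. S. Gjerstad, Multiple Equilibria in Exchange Economies with Homothetic, Nearly Identical Preferences, University of Minnesota, Center for Economic Research, Discussion Paper 288 (1996).
9. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer (1988).
10. K. Jain, A Polynomial Time Algorithm for Computing an Arrow-Debreu Market Equilibrium for Linear Utilities, SIAM Journal on Computing 37(1), 303–318 (2007).
11. E. I. Nenakov and M. E. Primak, One Algorithm for Finding Solutions of the Arrow-Debreu Model, Kibernetica 3, 127–128 (1983).
12. A. A. Toda and K. J. Walsh, Recent Advances on Uniqueness of Competitive Equilibrium, arXiv:2402.00998 (2024).

## Appendix

### Proof of Theorem 4

Take two solutions $(s,z,y)$ and $(s',z',y')$ of CP. The program is homogeneous, so we may scale the second to have $\max_iz_i'/z_i=1$. Let

$$I=\{i:z_i'=z_i\}\ne\emptyset,\qquad J=\{j:s_j'=s_j\}.$$

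By Theorem 1, (B) is tight on the whole segment between the two solutions. A sum of convex functions can be constant only if each summand is affine. So $s_j^2/z_i$ is affine on the segment whenever $w_{ij}>0$, and the Hessian in Lemma 2 then gives $s_j'/s_j=z_i'/z_i$. Hence the traders in $I$ own the entire supply of the goods in $J$, and nothing else.

Since $\theta_{ij}>0$, condition (1) reads

$$x_{ij}=(a_{ij}z_i/s_j)^{1/\theta_{ij}}.\tag{5}$$

In particular, each trader buys exactly the goods she desires. For $j\in J$, (5) gives $x_{ij}'\le x_{ij}$, with strict inequality if $i\notin I$ and $i$ desires $j$. Both allocations exhaust the supply, so only traders in $I$ desire goods in $J$.

These traders therefore buy the entire supply of $J$. This costs all their income, so they desire nothing else. Thus no edge of the graph leaves $I\cup J$. By connectedness $J$ contains every good, and $s'=s$. ∎

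### Proof of Theorem 5

We use two standard results.

- **Existence** [1, Theorem I]. Suppose all endowments are strictly positive and each utility $U$ is continuous on $\mathbf R^n_+$ with no maximum. Suppose also that $U(x)>U(x')$ implies $U>U(x')$ on the open segment between $x$ and $x'$. Then an equilibrium with nonnegative, nonzero prices exists. The functions $U=e^{u_i}$ meet these conditions.
- **The ellipsoid method** [9, Section 4.3]. Suppose a convex function on a rational box is $L$-Lipschitz and can be evaluated to any given number of bits in polynomial time. Then a rational point of the box with value within $\tau$ of the minimum can be found in time polynomial in the input length, $\log L$ and $\log(1/\tau)$.

Put $\theta=\min\theta_{ij}>0$, $\delta=\varepsilon/(2m)$ and $\eta=\theta\delta$. Let CP′ be CP with $w_i$ replaced by $w_i+\delta q$ in (B), and with $q$ replaced by $(1+m\delta+\eta)q$ in (C). Note that $m\delta+\eta\le\varepsilon$.

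*Every solution of CP′ gives the required prices.* Define $\pi$ and $x$ by (2), and let $\hat x_{ij}$ be the right side of (5). Constraint (A) says that $\hat x\le x$, so $\Delta_i=\pi\cdot(x_i-\hat x_i)\ge0$. By (B) and the weighted AM–GM inequality,

$$\pi\cdot(w_i+\delta q)\le\sum_j\pi_j\,\hat x_{ij}^{\theta_{ij}}x_{ij}^{1-\theta_{ij}}\le\pi\cdot x_i-\theta\Delta_i.$$

Summing over $i$ and using (C) gives $\theta\sum_i\Delta_i\le\eta\,\pi\cdot q$. Hence $\Delta_i\le\delta\,\pi\cdot q$, and

$$\pi\cdot\hat x_i=\pi\cdot x_i-\Delta_i\ge\pi\cdot w_i.$$

The true demand of trader $i$ is thus obtained from $\hat x_i$ by lowering $z_i$ in (5) until the cost equals $\pi\cdot w_i$. It is at most $\hat x_i\le x_i$, so the total demand is at most $(1+\varepsilon)q$.

*CP′ has a well-scaled solution with slack.* Call a positive number *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in the input length.

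Take an equilibrium $(\pi,x)$ for the strictly positive endowments $w_i+(\delta+\frac{\eta}{2m})q$, scaled so that $\max_j\pi_j=1$. All incomes are moderate, and $x_{ij}\le2q_j$. All prices are positive, because every good is desired by a trader with positive income.

Trader $i$ spends at least a $1/n$ fraction of her income on some good $k$. Since $\pi_k\le1$ and $x_{ik}\le2q_k$, both $\pi_k$ and $x_{ik}$ are moderate. By the equality in (1), so is $\beta_i$. For any good $j$, choose a trader $i$ who desires it. Then (1) gives $\pi_j\ge\beta_i\alpha_{ij}(2q_j)^{\rho_{ij}-1}$, so every price is moderate.

By Theorem 2, the corresponding point $(s,z,y)$ satisfies (A). It satisfies (B) and (C) of CP′ with slacks at least $\eta\,\pi\cdot q/(2mz_i)$ and $\eta q_js_j/2$, both moderate.

Now lower every $z_i$ and raise every $y_{ij}$ by a sufficiently small moderate $\gamma$. All variables are then moderate. The right side of (B) does not decrease, and (B) and (C) keep at least half of the slacks above. Constraint (A) has slack at least $a_{ij}\gamma$ if $a_{ij}>0$, and at least $\min(s_j,\gamma)$ otherwise.

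*Solving CP′.* Let $V$ be the maximum, over the constraints of CP′, of the left side minus the right side. We have shown that, for some $N$ that is a fixed polynomial in the input length, the minimum of $V$ on the box $[2^{-N},2^N]^{n+m+mn}$ is at most $-2^{-N}$.

On this box $V$ is convex. All its exponents lie in $[-1,2]$, so it has a moderate Lipschitz bound and can be evaluated to any given number of bits in polynomial time. The ellipsoid method with $\tau=2^{-N}$ returns a rational point with $V\le0$, which is a solution of CP′. ∎
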